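# ON THE COMPLEXITY OF ROBUST OPTIMIZATION PROBLEMS WITH CONCAVE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we study how many function evaluations are needed to solve a nonconvex robust optimization problem globally, to accuracy $\varepsilon$. There are $n$ decision variables and $p$ uncertain parameters per function, ranging over cubes. The data have bounded derivatives up to order $k\ge3$ and are concave in the parameters, with modulus $\mu\ge 0$. For $p\le n$ and small $\varepsilon,\mu$, we prove that at least a constant times $(\mu+\varepsilon^{1-2/k})^{-p/k}\varepsilon^{-n/k}$ evaluations are necessary. So concavity does not remove the curse of dimensionality in the uncertainty. Moreover, we prove that this bound is attained, up to an arbitrarily small loss in the exponents, in two cases: for every $p\le n$ when $\varepsilon$ is at most a fixed power of $\mu$, and for $p=1$ without this restriction. In particular, one concave parameter raises the exponent from $n/k$ to exactly $(n+1)/k-2/k^2$.

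*Key words and phrases.* robust optimization problem, nonconvex-concave minimax problem, information-based complexity, max functions, near-critical points.

## 1. Introduction

Let $X:=[0,1]^n$ and $\mathcal V:=[0,1]^p$, where $n,p\ge1$, and let $g_0,\dots,g_m\colon X\times\mathcal V\to\mathbb R$, $m\ge 0$, have bounded derivatives up to order $k\ge3$. Each choice of parameters $v_i\in\mathcal V$ gives an ordinary optimization problem

$$(P)\qquad \inf\{g_0(x,v_0)\mid x\in X,\ g_i(x,v_i)\le0,\ i=1,\dots,m\}.$$

When the parameters are uncertain, the robust approach [2] replaces (P) by

$$(RP)\qquad \inf\{\psi_0(x)\mid x\in X,\ \psi_i(x)\le0,\ i=1,\dots,m\},\qquad \psi_i(x):=\max_{v\in\mathcal V}g_i(x,v).$$

No convexity in $x$ is assumed. Lee and Sơn [8] proved that if each $g_i(x,\cdot)$ is concave, then a local minimizer of (RP) satisfies the first-order conditions of a single problem (P). Their examples show that concavity cannot be dropped. Thus concave uncertainty costs nothing at the level of optimality conditions. We ask whether the same is true of the effort needed to find a solution.

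It is classical that solving (P) globally to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-n/k}$ evaluations [10, 11]. Interpolation on $X\times\mathcal V$ solves (RP) with $O(\varepsilon^{-(n+p)/k})$ evaluations, without using concavity. Under concavity, each value $\psi_i(x)$ is given by a convex program, so one may expect the exponent $n/k$. On the other hand, max functions lose smoothness even under convexity assumptions [7]. For problems that are also convex in $x$, reductions of (RP) to (P) are given in [3]. For nonconvex-concave minimax problems, the complexity of finding *stationary points* has been studied intensively [9, 12, 13, 16]. For the global problem with $k\ge3$, we know of no earlier lower bound that improves on $\varepsilon^{-n/k}$.

Let $N(\varepsilon,\mu)$ be the worst-case number of evaluations needed for (RP) when the data are concave in $v$ with modulus $\mu\ge0$ (Definition 2.1). Put $\theta:=1-2/k$. For small $\varepsilon$ and $\mu$, and every $\eta>0$, we prove the following.

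- If $p\le n$, then $N(\varepsilon,\mu)\ge c\,(\mu+\varepsilon^\theta)^{-p/k}\varepsilon^{-n/k}$ (Theorem 4.2, which also gives a bound for $p>n$).
- If $\varepsilon\le\mu^C$, then $N(\varepsilon,\mu)\le C\mu^{-p/k-\eta}\varepsilon^{-n/k}$ (Theorem 3.1).
- If $p=1$, then $N(\varepsilon,\mu)\le C(\mu+\varepsilon^\theta)^{-1/k}\varepsilon^{-n/k-\eta}$ (Theorem 3.2).

Hence, for $p\le n$ and high accuracy, the exact exponent of the condition number $1/\mu$ is $p/k$. Under mere concavity, each of the first $n$ parameters costs at least the fraction $1-2/k$ of a nonconvex decision variable, and for one parameter this fraction is exact. We do not determine the exact exponent when $\mu=0$ and $p\ge2$.

Both upper bounds come from two competing estimates. If the worst-case parameter moves slowly, it visits few places. If it moves quickly, some derivative of the data is large, and smoothness prevents it from returning often to the same place. For the second estimate we use the method of Vitushkin and Yomdin [14, 15].

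Section 2 contains these counting results. In Section 3 we turn them into algorithms. Section 4 gives the examples that prove the lower bound.

## 2. Preliminaries

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The positive constants $C,c$ depend only on $n,p,k,m,\eta$. For $\lambda=2^{-j}$, a *$\lambda$-cube* is a closed cube of side $\lambda$ in the regular subdivision of a unit cube. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

### 2.1. Polynomials and near-critical points

Let $h$ have derivatives of order $k$ bounded by a constant on a $\lambda$-cube. Taylor's formula and the equivalence of norms on polynomials give the following facts on that cube.

- (T1) A bounded number of values of $h$ determine a polynomial $P$ with $|h-P|\lesssim\lambda^k$ and $|\nabla h-\nabla P|\lesssim\lambda^{k-1}$.
- (T2) $\max|h|\lesssim\operatorname{mean}|h|+\lambda^k$.
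- (T3) If $|h|\lesssim\lambda^k$, then $|\nabla h|\lesssim\lambda^{k-1}$ and $\|\nabla^2h\|\lesssim\lambda^{k-2}$.

A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree. We use the following standard facts [4, 15]. First-order definitions preserve bounded complexity. Such a set has boundedly many connected components. A semialgebraic map is $C^1$ outside a null set. The domain of a univariate function of bounded complexity splits into boundedly many points and intervals on which it is continuous and monotone.

The next lemma is a form of Vitushkin's covering estimate (see [15]). We include a proof.

**Lemma 2.1.** *Let $A\subset[0,1]^d$ be compact and of bounded complexity, and let $\Lambda\ge2$ and $0\le\ell<d$ be integers. Suppose that the projection of $A$ to each coordinate $(\ell+1)$-plane has measure at most $\Lambda^{-d}$. Then $A$ meets at most $C_1\Lambda^\ell$ of the $\Lambda^d$ subcubes of side $1/\Lambda$, where $C_1$ depends only on $d$ and the complexity.*

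*Proof.* Translate the grid of mesh $1/\Lambda$ uniformly at random. A *flat* of codimension $j$ is obtained by giving grid values to $j$ coordinates.

For each grid cell meeting $A$, take a face of least dimension that meets $A$. Its relative interior contains a component of the intersection of $A$ with the flat spanned by that face. So the number of cells meeting $A$ is at most a constant times the number of flats meeting $A$.

There are $O(\Lambda^\ell)$ such flats of codimension at most $\ell$. For a given set of $j>\ell$ coordinates, their expected number is $\Lambda^j$ times the measure of the corresponding projection of $A$, which is at most $1$. Some translation therefore gives $O(\Lambda^\ell)$ cells. Each cell meets at most $3^d$ of the original subcubes. □

**Lemma 2.2.** *There is $C_1=C_1(n,p,k)\ge 1$ such that, for every integer $\Lambda\ge2$, some $M$ has the following properties for all $d\le n+p$ and all polynomial maps $P$ of degree at most $k$ on $[0,1]^d$.*

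(i) *If $P$ has values in $\mathbb R^d$ and $1\le\nu\le d$, then $\{|P|\le1,\ \sigma_\nu(DP)\ge M\}$ meets at most $C_1\Lambda^{d-\nu}$ subcubes of side $1/\Lambda$.*

(ii) *If $P$ is scalar and $\max|P|\ge M$, then $\{|P|\le1\}$ meets at most $C_1\Lambda^{d-1}$ such subcubes.*

*Proof.* (i) Let $A$ be this set, and let $A'$ be its projection to a coordinate plane of dimension $d-\nu+1$. For $y\in A'$, let $s(y)$ be the lexicographically least point of $A$ over $y$. The map $P\circ s$ has bounded complexity and is bounded by $1$. Integration along coordinate lines gives
$$\int_{A'}\|D(P\circ s)\|\le C .$$
Almost everywhere, $Ds$ does not shorten vectors and its range has dimension $d-\nu+1$. The minimax formula for singular values gives $\|D(P\circ s)\|\ge M$. Hence $A'$ has measure at most $C/M$, and Lemma 2.1 applies for large $M$.

(ii) By compactness, the measure of $\{|P|\le\delta\max|P|\}$ tends to zero with $\delta$, uniformly in $P\ne0$. Apply Lemma 2.1 with $\ell=d-1$. □

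From now on we fix $\eta>0$, a power $\Lambda$ of $2$ with $C_1\le\Lambda^\eta$, and the corresponding $M$. The following estimate is in the spirit of Yomdin [14].

**Lemma 2.3.** *Let $G$ have derivatives up to order $k$ bounded by a constant on $[0,1]^d$, where $d\le n+p$. Let $\tau_1\ge\dots\ge\tau_d\ge0$. The number of $\rho$-cubes meeting*
$$Z:=\{z\mid|\nabla G(z)|\le\rho^{k-1},\ \sigma_i(\nabla^2G(z))\ge\tau_i\text{ for all }i\}$$
*is*
$$\lesssim\rho^{-d-\eta}\prod_{i=1}^d\max\{1,\tau_i/\rho^{k-2}\}^{-1/(k-2)}.$$

*Proof.* We may assume $Z\ne\emptyset$, so that $\tau_1\lesssim1$. Put $\lambda_j:=\Lambda^{-j}$, and let $J$ be the largest index with $\lambda_J\ge\rho$.

On a $\lambda_j$-cube with $j<J$, take the Taylor polynomial of $\nabla G$ of degree $k-2$. Rescale the cube to $[0,1]^d$ and divide the polynomial by $C_2\lambda_j^{k-1}$. For a suitable constant $C_2$, the resulting $P$ satisfies
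$$|P|\le1,\qquad \sigma_i(DP)\ge\frac{\tau_i}{C_2\lambda_j^{k-2}}-1\qquad\text{on }Z.$$
Let $\nu_j$ be the number of indices $i$ with $\tau_i\ge C_2(M+1)\lambda_j^{k-2}$. By Lemma 2.2(i), $Z$ meets at most $C_1\Lambda^{d-\nu_j}$ of the subcubes of side $\lambda_{j+1}$.

Therefore $Z$ meets at most $C_1^J\Lambda^{dJ}\prod_i\Lambda^{-J_i}$ cubes of side $\lambda_J\asymp\rho$, where $J_i$ is the number of $j<J$ for which $i$ is counted in $\nu_j$. Finally, $C_1^J\le\rho^{-\eta}$ and $\Lambda^{J_i}\gtrsim\max\{1,\tau_i^{1/(k-2)}/\rho\}$. □

### 2.2. Max functions

Let $0\le\mu\le1/(2p)$. We denote by $\mathcal G(\mu)$ the class of functions $g\in C^k(X\times\mathcal V)$ satisfying the following conditions.

**Assumptions**

- (A1) All partial derivatives of $g$ of orders $0,\dots,k$ are bounded by $1$.
- (A2) $\nabla^2_{vv}g\preceq-\mu I$ on $X\times\mathcal V$.

**Definition 2.1.** A point $x\in X$ is an *$\varepsilon$-solution* of (RP) if $\psi_0(x)\le\inf(\mathrm{RP})+\varepsilon$ and $\psi_i(x)\le\varepsilon$ for $i\ge1$. We denote by $N(\varepsilon,\mu)$ the least $N$ such that some deterministic algorithm, using at most $N$ adaptively chosen values $g_i(x,v)$, finds an $\varepsilon$-solution of every feasible problem (RP) with $g_0,\dots,g_m\in\mathcal G(\mu)$. As in [10], only evaluations are counted.

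For $g\in\mathcal G(\mu)$, put $\psi(x):=\max_{v\in\mathcal V}g(x,v)$. If $\mu>0$, the maximizer $v(x)$ is unique. Its Lipschitz constant can be of order $1/\mu$, which for $p\le n$ gives only the factor $\mu^{-p}$ in the next theorem.

**Theorem 2.4.** *Let $\mu>0$, $g\in\mathcal G(\mu)$ and $t\in\mathbb R$, and fix a constant $C_3$. The number of $\lambda$-cubes meeting*
$$\Gamma:=\{(x,v(x))\mid x\in X,\ |\psi(x)-t|\le C_3\lambda^k\}$$
*is $\lesssim\mu^{-p/k-4\eta}\lambda^{-n}+\mu^{-C}\lambda^{1-n}$.*

*Proof.* It suffices to count the points for which $v(x)$ lies in the relative interior of a given face of $\mathcal V$. Let $q$ be its dimension. The case $q=0$ is trivial. Otherwise identify the face with $[0,1]^q$, and extend the restriction of $g$ to a function $G$ on $\mathbb R^{n+q}$ with $C^k$ norm $\lesssim1$.

On the open $c\mu$-neighbourhood $U$ of $[0,1]^{n+q}$ we have $H:=-\nabla_{vv}^2G\succeq\bar\mu I$, where $\bar\mu:=\mu/2$. Since $U$ is convex,
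$$\Sigma:=\{z\in U\mid\nabla_vG(z)=0\}$$
is the graph of a single-valued map $w$. It contains the points to be counted, and $Dw=H^{-1}B$ with $B:=\nabla^2_{vx}G$.

**The graph is almost flat at scale $\mu^3$.** On $U$, the matrix $H^{-1}B$ has norm $\lesssim\mu^{-1}$ and Lipschitz constant $\lesssim\mu^{-2}$. Let $z_0=(x_0,w(x_0))\in\Gamma$. By the implicit function theorem and continuation, $w$ is defined on the ball of radius $c\mu^2$ about $x_0$. There $Dw$ has Lipschitz constant $\lesssim\mu^{-3}$.

Fix a dyadic $\rho\asymp\mu^3$ so small that $\rho^{k-2}\le\bar\mu$ and that, for every such $z_0$, we have $\|Dw(x)-Dw(x_0)\|\le1/2$ when $|x-x_0|\le n\rho$. Write $Td:=(d,Dw(x_0)d)$. On this ball,
$$\tfrac12|T(x-x')|\le|(x,w(x))-(x',w(x'))|\le2|T(x-x')|.$$
Put $\mathcal J(z_0):=\det(T^{\top}T)^{1/2}$. We obtain two facts.

(a) For $\lambda\le\rho$, the part of $\Sigma$ in a $\rho$-cube containing $z_0$ meets $\lesssim(\rho/\lambda)^n$ of the $\lambda$-cubes.

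(b) The set of $x$ with $|(x,w(x))-z_0|\le2\rho$ has measure $\gtrsim\rho^n/\mathcal J(z_0)$.

If $\lambda>\rho$, there are only $\lesssim\mu^{-C}$ cubes in all. So let $\lambda\le\rho$.

**Points with $|\nabla G(z_0)|>\rho^{k-1}$ contribute the second term.** The function $\varphi(x):=G(x,w(x))$ has gradient $\nabla_xG(x,w(x))$. Near $x_0$, this gradient is bounded and has Lipschitz constant $\lesssim\mu^{-1}$. So, on the ball of radius $c\mu\rho^{k-1}$ about $x_0$, one partial derivative of $\varphi$ has modulus $\gtrsim\rho^{k-1}$.

It follows that the part of $\{|\varphi-t|\le C_3\lambda^k\}$ in this ball is covered by $\lesssim\mu^{-C}\lambda^{1-n}$ cubes of side $\lambda$. At most $C\mu^{-C}$ such balls are needed, and $w$ is $C\mu^{-1}$-Lipschitz on each. This proves the claim.

The remaining points satisfy $|\nabla G|\le\rho^{k-1}$. They are approximate solutions of the single-parameter stationarity condition of [8]. Write $\sigma_i:=\sigma_i(\nabla^2G)$.

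**A steep graph forces a large Hessian.** We claim that
$$\mathcal J^2\lesssim\prod_i\max\{1,\sigma_i/\mu\}.\tag{2.1}$$
Multiply $\nabla^2G$ on both sides by $\operatorname{diag}(I,\bar\mu^{1/2}H^{-1/2})$. This does not increase any singular value, and it gives
$$\begin{pmatrix}\nabla^2_{xx}G&B_1^{\top}\\ B_1&-\bar\mu I\end{pmatrix},\qquad B_1=\bar\mu^{1/2}H^{1/2}Dw,\qquad\sigma_i(B_1)\ge\bar\mu\,\sigma_i(Dw).$$
Let $j$ be the number of singular values of $Dw$ that exceed $1$. We may assume $j\ge1$. Rotate the $x$- and $v$-coordinates to diagonalize $B_1$, and take the principal $2j\times2j$ submatrix containing its $j$ largest singular values.

In this submatrix replace the block $-\bar\mu I$ by $0$. The determinant of the new matrix has modulus
$$\prod_{i\le j}\sigma_i(B_1)^2\gtrsim\bar\mu^{2j}\mathcal J^2,$$
while its $i$th singular value is at most $\sigma_i+\bar\mu$. This proves (2.1).

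**Two counts of the remaining points.** Divide them into $\lesssim\log^{n+q}(1/\mu)$ classes, according to the powers $e_i$ of $2$ with
$$e_i\le\max\{1,\sigma_i/\mu\}<2e_i .$$
Fix a class. Put $\mathcal D:=\prod_ie_i$, and let $\mathcal N$ be the number of $\rho$-cubes meeting the class.

Choose a point of the class in each of these cubes. Since $w$ is single-valued, the corresponding sets in (b) have bounded overlap. They lie in a bounded region, so (2.1) gives
$$\mathcal N\lesssim\rho^{-n}\mathcal D^{1/2}.\tag{2.2}$$

On the other hand, $\sigma_q\ge\bar\mu$, because $-H$ is a submatrix of $\nabla^2G$. Apply Lemma 2.3 with $\tau_i=\bar\mu e_i$ if $i\le q$ or $e_i>1$, and $\tau_i=0$ otherwise. We get
$$\mathcal N\lesssim\rho^{-n-\eta}(\mu^q\mathcal D)^{-1/(k-2)}.\tag{2.3}$$

The geometric mean of (2.2) and (2.3), with weights $2/k$ and $\theta$, eliminates $\mathcal D$:
$$\mathcal N\lesssim\rho^{-n-\eta}\mu^{-q/k}.$$
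Summing over the classes and applying (a) completes the proof. □

We now turn to $p=1$, where $\mu=0$ is allowed. Put $f:=-g$, so that $f(x,\cdot)$ is convex, and write
$$S(x;v,a):=f(x,v+a)-2f(x,v)+f(x,v-a)\ge0,$$
$$D(x;v,a):=f(x,v+a)-f(x,v-a).$$
By (T2), there is $K=K(n,k)\ge1$ such that, for every $\lambda$-cube $Q$ of $X$,
$$\max_QS(\cdot\,;v,a)\ge K\lambda^k\quad\Longrightarrow\quad\operatorname*{mean}_QS(\cdot\,;v,a)\ge\lambda^k.\tag{2.4}$$

**Definition 2.2.** Let $r\le s\le1/4$, where $r$ is a power of $1/\Lambda$ and $s$ is a power of $1/2$. Let $R$ be an $r$-cube of $X$, and let $v\in s\mathbb Z\cap[2s,1-2s]$. The pair $(R,v)$ is *$s$-active* if some $x\in R$ satisfies both inequalities
$$f(x,v\pm2s)\ge f(x,v)+Kr^k .$$

**Theorem 2.5.** *If $p=1$ and $g\in\mathcal G(\mu)$, then the number of $s$-active pairs is*
$$\lesssim r^{-n-2\eta}(\mu+r^{k-2})^{-1/k}.$$

*Proof.* Let $Z_v:=\{x\in X\mid\partial_vf(x,v)=0\}$. If $(R,v)$ is active, then $f(x,\cdot)$ has a minimizer in $(v-2s,v+2s)$ for some $x\in R$.

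For each $R$, discard the two smallest and the two largest active $v$. This removes $O(r^{-n})$ pairs. Each remaining $v$ lies between minimizers belonging to two points of $R$. By the intermediate value theorem, $R\cap Z_v\ne\emptyset$. We count these remaining pairs.

**Flat cubes.** Let $Q$ be a $\lambda$-cube, where $\lambda\ge r$ is a power of $1/\Lambda$, and let $v\in s\mathbb Z\cap[2s,1-2s]$. Let $a=a(Q,v)$ be the largest power of $1/2$ such that
$$[v-a,v+a]\subset[0,1]\quad\text{and}\quad\max_QS(\cdot\,;v,a)\le K\lambda^k.$$
Since $S\le a^2$, we have $a(Q,v)\ge r^k$. So $a(Q,v)$ takes $\lesssim\log(1/r)$ values.

Call $(Q,v)$ *flat* if $\max_Q|D(\cdot\,;v,a)|\le M_1\lambda^k$, where $M_1$ is a large constant. On $Z_v\cap Q$ we have $|D|\le S\le K\lambda^k$. If $(Q,v)$ is not flat and $M_1$ is large enough, Lemma 2.2(ii) applies to the rescaled Taylor polynomial of $D$. Then $Z_v$ meets at most $C_1\Lambda^{n-1}$ subcubes of $Q$ of side $\lambda/\Lambda$.

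**The first count.** Given a pair $(R,v)$, consider the cubes $Q\supset R$ as above. If none of them is flat, iteration leaves $\lesssim r^{1-n-\eta}$ possibilities for $R$ for each $v$. Since $s\ge r$, there are $\lesssim r^{-n-\eta}$ such pairs.

Otherwise, say that the pair has *type $L$* if the smallest flat $Q$ has side $\lambda=Lr$. The same iteration, started below scale $\lambda$, shows that the number $\mathcal N_L$ of pairs of type $L$ satisfies
$$\mathcal N_L\lesssim r^{-n-\eta}(sL)^{-1}.\tag{2.5}$$

**Few windows contain all flat points.** Fix a $\lambda$-cube $Q$ and a value $a$. Suppose that the points $v_1<\dots<v_T$ are $4a$-separated, that each $(Q,v_i)$ is flat, and that $a(Q,v_i)=a$. For $1<i<T$, the maximality of $a$ and (2.4) give $\operatorname{mean}_QS(\cdot\,;v_i,2a)\ge\lambda^k$. If $T\ge3$, convexity gives, for $x\in Q$,
$$\begin{aligned}\sum_{1<i<T}S(x;v_i,2a)&\le2a\big(\partial_vf(x,v_T-a)-\partial_vf(x,v_1+a)\big)\\&\le D(x;v_T,a)-D(x;v_1,a)\le2M_1\lambda^k.\end{aligned}$$
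Thus $T\lesssim1$. Consequently, all $v$ with $(Q,v)$ flat are covered by $\lesssim\log(1/r)$ *windows* $W=[v_0-a,v_0+a]$, where $(Q,v_0)$ is flat and $a=a(Q,v_0)$.

**Nearby points have almost the same minimizers, on average.** Fix such a window, and put $u(x,w):=f(x,w)-f(x,v_0)$. At the endpoints of $W$ we have $u=(S\pm D)/2$. By convexity, $|u|\lesssim\lambda^k$ on $Q\times W$.

Let $x_Q$ be the centre of $Q$. By (T3), for a suitable $C$ the functions
$$\varphi_w(x):=C\lambda^{k-2}|x-x_Q|^2-u(x,w),\qquad w\in W,$$
are convex on $Q$ and have gradients $\lesssim\lambda^{k-1}$. Let $\varphi$ be the supremum of all their tangent affine functions at points of $Q$. It is convex and $C\lambda^{k-1}$-Lipschitz on $\mathbb R^n$, and it equals $\max_w\varphi_w$ on $Q$.

For an $r$-cube $R\subset Q$, let $A_R$ be the supremum of
$$u(x,w)-\min_Wu(x,\cdot)=\varphi(x)-\varphi_w(x)$$
over all $x\in R$ and all $w$ that minimize $u(x',\cdot)$ on $W$ for some $x'\in R$. For such $w$ and $x'$, the tangent $\ell$ of $\varphi_w$ at $x'$ supports $\varphi$ at $x'$, and $\varphi-\varphi_w\le\varphi-\ell$ on $Q$.

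The function $\varphi-\ell$ is nonnegative and convex, and vanishes at $x'$. By subharmonicity, its maximum on $R$ is at most a constant times its mean on the sphere of radius $2\sqrt n\,r$ about $x'$. By convexity, this mean is at most the radius times the mean radial derivative. The divergence theorem therefore gives
$$A_R\lesssim r^{2-n}\Delta\varphi(B_R),$$
where $\Delta\varphi\ge0$ is the distributional Laplacian and $B_R$ is a ball of radius $Cr$ concentric with $R$.

The balls $B_R$ have bounded overlap and lie in a ball of radius $C\lambda$. By the Lipschitz bound, the mass of $\Delta\varphi$ on that ball is $\lesssim\lambda^{n-1}\lambda^{k-1}$. Hence
$$\sum_{R\subset Q}A_R\lesssim L^{n-2}\lambda^k.\tag{2.6}$$

**The second count.** We use the square-root principle for approximating convex functions (compare Dudley [5]). Fix $R\subset Q$, and let $v_1<\dots<v_T$ be the points of $W$ that form remaining active pairs with $R$. Each of them is a minimizer for some point of $R$. So the convex function
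$$F(w):=\operatorname*{mean}_{x\in R}\big(u(x,w)-\min_Wu(x,\cdot)\big)$$
satisfies $0\le F\le A_R$ on $[v_1,v_T]$.

Put $e:=\max\{r^k,\mu s^2\}$. By (2.4) and (A2), $F'$ increases by at least $e/(2s)$ on each interval $[v_i-2s,v_i+2s]$. At least $T/4-1$ of these intervals lie in $[v_1,v_T]$ and do not overlap. Apart from one of them, at least half lie on the same side of a minimizer of $F$ on $[v_1,v_T]$. On the $j$th of those, counted outwards, $F$ changes by at least $2(j-1)e$. Therefore
$$T\lesssim1+(A_R/e)^{1/2}.$$
Sum over $R$, using (2.6) and the Cauchy–Schwarz inequality. Then sum over the windows and over the $\lambda^{-n}$ cubes $Q$. We obtain
$$\mathcal N_L\lesssim r^{-n}\log(1/r)\,\big(1+L^{k/2-1}(r^k/e)^{1/2}\big).\tag{2.7}$$

The geometric mean of $(sL)^{-1}$ and $L^{k/2-1}(r^k/e)^{1/2}$, with weights $\theta$ and $2/k$, is
$$s^{-\theta}(r^k/e)^{1/k}\le\min\{r^{-\theta},\mu^{-1/k}\}\lesssim(\mu+r^{k-2})^{-1/k}.$$
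So (2.5) and (2.7) give $\mathcal N_L\lesssim r^{-n-\eta}\log(1/r)(\mu+r^{k-2})^{-1/k}$. There are $\lesssim\log(1/r)$ types, and the theorem follows. □

## 3. Complexity theorems for robust optimization problems

### 3.1. Strongly concave uncertainty

**Theorem 3.1.** *Let $n,p\ge1$, $m\ge0$, $k\ge3$ and $\eta>0$. There is $C$ such that, for $0<\mu\le1/(2p)$ and $0<\varepsilon\le\mu^C$,*
$$N(\varepsilon,\mu)\le C\mu^{-p/k-\eta}\varepsilon^{-n/k}.$$

*Proof.* **A level test.** Given $g\in\mathcal G(\mu)$, $t\in\mathbb R$ and $0<\delta\le1$, we first compute a set $A$ with
$$\{\psi\le t\}\subset A\subset\{\psi\le t+\delta\}.\tag{3.1}$$

To *process* a $\lambda$-cube $R\subset X\times\mathcal V$ is to compute, by (T1), a polynomial $P_R$ with $|g-P_R|\le C_4\lambda^k$ and $|\nabla g-\nabla P_R|\le C_4\lambda^{k-1}$ on $R$. Call $(x,v)\in R$ a *candidate* if $\nabla_vP_R(x,v)$ is within $C_4\lambda^{k-1}$ of the normal cone to $\mathcal V$ at $v$. Every point $(x,v(x))\in R$ is a candidate.

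Conversely, for a candidate, (A2) gives
$$0\le\psi(x)-g(x,v)\le2C_4\lambda^{k-1}|v(x)-v|-\frac\mu2|v(x)-v|^2.$$
If $\lambda\le\mu$, it follows that, for a constant $C_5$,
$$|v-v(x)|\lesssim\lambda,\qquad|\psi(x)-P_R(x,v)|\le C_5\lambda^k.\tag{3.2}$$

Start by processing all cubes of the largest dyadic side that is at most $\mu$. Whenever a processed $\lambda$-cube contains a candidate with $|P_R-t|\le C_5\lambda^k$, and $2C_5\lambda^k>\delta$, process its subcubes of side $\lambda/2$. Let $A$ consist of those $x$ for which some processed cube contains a candidate $(x,v)$ with
$$P_R(x,v)+C_5\lambda^k\le t+\delta.$$

The second inclusion in (3.1) follows from (3.2). For the first, let $\psi(x)\le t$, and take a smallest processed cube containing $(x,v(x))$. At this point $P_R\le t+C_5\lambda^k$. Since the cube was not subdivided, either $P_R<t-C_5\lambda^k$ there, or $2C_5\lambda^k\le\delta$. In both cases $x\in A$.

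By (3.2), each subdivided $\lambda$-cube lies within $O(\lambda)$ of the set $\Gamma$ of Theorem 2.4, with $C_3=2C_5$. Summing over dyadic $\lambda\gtrsim\delta^{1/k}$, we see that the number of evaluations is
$$\lesssim\mu^{-p/k-4\eta}\delta^{-n/k}+\mu^{-C}\delta^{-(n-1/2)/k}.\tag{3.3}$$

**Solution of (RP).** Apply the test to $g_1,\dots,g_m$ with $t=0$ and $\delta=\varepsilon$. Let $\mathcal C\subset X$ be the intersection of the resulting sets. It contains the feasible set, and $\psi_i\le\varepsilon$ on it for $i\ge1$.

We maintain numbers $a<b$ and a point $x\in\mathcal C$ such that $a\le\inf_{\mathcal C}\psi_0$ and $\psi_0(x)\le b$. Initially $[a,b]=[-1,1]$. Apply the test to $g_0$ with $\delta=(b-a)/3$ and $t=a+\delta$. If the resulting set meets $\mathcal C$, take $x$ in the intersection and replace $b$ by $t+\delta$. Otherwise replace $a$ by $t$. Once $b-a\le\varepsilon$, the point $x$ is an $\varepsilon$-solution.

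The values of $\delta$ decrease geometrically, so the total cost is bounded by (3.3) with $\delta=\varepsilon$. The first term dominates when $\varepsilon$ is at most a sufficiently high power of $\mu$. Finally, replace $\eta$ by $\eta/4$. □

### 3.2. One uncertain parameter

For $p=1$, no relation between $\varepsilon$ and $\mu$ is needed. The search below is a bisection with inexact values, of the kind used in [1]. Theorem 2.5 shows that the searches for different $x$ can share most of their evaluations.

**Theorem 3.2.** *Let $p=1$, $n\ge1$, $m\ge0$, $k\ge3$ and $\eta>0$. For $0\le\mu\le1/2$ and $0<\varepsilon\le1$,*
$$N(\varepsilon,\mu)\le C(\mu+\varepsilon^\theta)^{-1/k}\varepsilon^{-n/k-\eta}.$$
*This number of evaluations suffices even to determine every $\psi_i$ within $\varepsilon$, uniformly on $X$.*

*Proof.* It suffices to prove the last statement, since uniform approximations within $\varepsilon/2$ yield an $\varepsilon$-solution. Let $g\in\mathcal G(\mu)$ and $f=-g$, and let $r\le1/4$ be a power of $1/\Lambda$.

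Let $R$ be an $r$-cube of $X$ and $v\in r\mathbb Z\cap[0,1]$. To *probe* $(R,v)$ is to determine $f$ within $C_4r^k$ on $R\times([v-2r,v+2r]\cap[0,1])$. By (T1), this takes $O(1)$ evaluations.

**The search for one point.** Let $x\in R$. The search has rounds $s=1/4,1/8,\dots,r$. At the start of round $s$ we have a point $u\in2s\mathbb Z\cap[0,1]$ within $4s$ of a minimizer of $f(x,\cdot)$. Initially $u=1/2$.

Probe all points of $s\mathbb Z\cap[0,1]$ within $6s$ of $u$. Among those within $4s$ of $u$, let $v$ have the least estimated value at $x$. By convexity,
$$f(x,v)\le f(x,w)+2C_4r^k\qquad\text{for all }w\in s\mathbb Z\cap[0,1].\tag{3.4}$$

Suppose that, at each of the points $v\pm2s$ lying in $[0,1]$, the estimate exceeds the estimate at $v$ by more than $(K+2C_4)r^k$. Then the minimizers lie within $2s$ of $v$, and we *continue* with $u=v$. If this happens in the last round, the probe of $(R,v)$ determines $\min f(x,\cdot)$ within $C_4r^k$.

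Otherwise we stop. Say that the test fails at $v+2s$. By (3.4) and convexity, the values of $f(x,\cdot)$ at $v$, $v+s$ and $v+2s$ differ by $O(r^k)$. A convex function lies above each secant outside the interval defining that secant. The secants over $[v,v+s]$ and $[v+s,v+2s]$ thus give
$$f(x,w)\ge f(x,v)-Cr^k\qquad\text{for }|w-v|\le8s.$$
A minimizer lies in this range. So again $\min f(x,\cdot)$ is known within $Cr^k$.

**The search for all points.** Carry out each round simultaneously for all $R$ and all $x\in R$, making each requested probe only once. The first round needs $O(r^{-n})$ probes. The number needed in round $s/2$ is at most a constant times the number of pairs $(R,v)$ with which some search continues after round $s$.

Apart from $O(r^{-n})$ pairs with $v$ within $2s$ of $0$ or $1$, these pairs are $s$-active. By Theorem 2.5, the total number of evaluations is
$$\lesssim r^{-n-2\eta}(\mu+r^{k-2})^{-1/k}\log(1/r).$$
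Choose $r^k\asymp\varepsilon$ with a small enough constant. Since $k\ge3$, the stated bound follows. □

## 4. Examples

We now construct concave data whose worst-case parameter oscillates rapidly while the max function stays constant. The chain of squares resembles Nesterov's Chebyshev–Rosenbrock function (see [6]). Here the weights and frequencies are chosen so that the chain is convex in all variables but the first.

Write $p=p_1+\dots+p_n$, where the nonnegative integers $p_i$ differ by at most $1$, and put
$$\alpha:=\frac12\sum_{i=1}^n(1-\theta^{p_i}).$$
Note that $\alpha=p/k$ when $p\le n$.

**Example 4.1.** Let $a(t):=\frac12+\frac14\sin t$, let $b\in(0,1/2]$ be a small constant, and let $\nu>0$ be small. For $0\le q\le p$, put
$$E_j:=\nu^{\theta^{q-j}},\qquad\lambda_j:=E_j^{1/k},$$
$$h_q(y_0,\dots,y_q):=\sum_{j=1}^qb^jE_j\big(y_j-a(y_{j-1}/\lambda_j)\big)^2.$$
On $[0,1]^{q+1}$, the derivatives of $h_q$ up to order $k$ are $O(b)$, uniformly in $\nu$.

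Let $d=(d_0,\dots,d_q)$ with $d_0=0$. Since $|a'|,|a''|\le1/4$, the second derivative of the $j$th square in the direction $d$ is
$$2\big(d_j-a'd_{j-1}/\lambda_j\big)^2-2(y_j-a)a''d_{j-1}^2/\lambda_j^2\ \ge\ d_j^2-d_{j-1}^2/\lambda_j^2.$$
The weights satisfy $E_j/\lambda_j^2=E_j^\theta=E_{j-1}$. Hence
$$\nabla^2h_q[d,d]\ge\sum_{j=1}^qb^j\big(E_jd_j^2-E_{j-1}d_{j-1}^2\big)\ge c_1\nu|d|^2,\qquad c_1:=b^p/2.$$

Split $v$ into blocks $v^{(i)}\in[0,1]^{p_i}$, and define
$$g(x,v):=-\sum_{i=1}^nh_{p_i}(x_i,v^{(i)}).$$
For small $b$, all derivatives of $g$ up to order $k$ are bounded by $1/2$, and $\nabla^2_{vv}g\preceq-c_1\nu I$. We have $\psi\equiv0$, and $v(x)$ is given in each block by the recursion $y_j=a(y_{j-1}/\lambda_j)$.

Let $0<r\le\nu^{1/k}$. We claim that the graph of $v(\cdot)$ contains
$$T\gtrsim\nu^{-\alpha}r^{-n}\tag{4.1}$$
points at mutual distances at least $r$.

In a block of length $q$, choose $y_q\in r\mathbb Z\cap[\frac38,\frac58]$ and solve the recursion backwards. For a given $y_j\in[\frac38,\frac58]$, the solutions $y_{j-1}$ include an arithmetic progression with difference $2\pi\lambda_j\ge r$. This progression has $\gtrsim1/\lambda_j$ terms in $[\frac38,\frac58]$. Two different points obtained in this way differ by at least $r$ in the last coordinate in which they differ. Their number is
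$$\gtrsim r^{-1}\prod_{j=1}^q\lambda_j^{-1}=r^{-1}\nu^{-(1+\theta+\dots+\theta^{q-1})/k}=r^{-1}\nu^{-(1-\theta^q)/2}.$$
Taking the product over the blocks gives (4.1).

We combine this example with the classical device of a hidden bump [10, 11].

**Theorem 4.2.** *Let $n,p\ge1$, $m\ge0$ and $k\ge3$. There is $c>0$ such that, for $0\le\mu\le c$ and $0<\varepsilon\le c$,*
$$N(\varepsilon,\mu)\ge c\,(\mu+\varepsilon^\theta)^{-\alpha}\varepsilon^{-n/k}.$$
*The same bound holds for randomized algorithms with success probability at least $2/3$, even if each evaluation returns all derivatives up to order $k$.*

*Proof.* Fix a smooth function $\chi\ge0$ on $\mathbb R^{n+p}$ that equals $1$ on $\{|z|\le1/4\}$ and has compact support in $\{|z|<1/2\}$. Fix $\beta\in(0,1/16]$ so small that the derivatives of $\beta\chi$ up to order $k$ are bounded by $1/2$, and $\beta\|\nabla^2\chi\|\le1$. Define $r$ and $\nu$ by
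$$\beta r^k=2\varepsilon,\qquad c_1\nu=2(\mu+r^{k-2}).$$
Let $g$ be the function of Example 4.1, and let $z_l=(x_l,v(x_l))$, $l=1,\dots,T$, be the points in (4.1). Put
$$g^l(z):=g(z)-\beta r^k\chi\big((z-z_l)/r\big).$$
Then $g^l\in\mathcal G(\mu)$. Consider (RP) with objective $g_0=g^l$ and the redundant constraints $g_i=-\mu|v|^2/2$, $i\ge1$. Denote its objective max function by $\psi^l$.

If $|v-v(x_l)|\le r/4$, then $g^l(x_l,v)\le-\beta r^k$. For all other $v$, strong concavity gives
$$g^l(x_l,v)\le g(x_l,v)\le-r^{k-2}|v-v(x_l)|^2\le-\beta r^k.$$
Hence $\psi^l(x_l)\le-2\varepsilon$.

Let $B_l$ be the open ball of radius $r/2$ about $z_l$. If $(x,v(x))\notin B_l$, then $\psi^l(x)\ge g(x,v(x))=0$. So every $\varepsilon$-solution $x$ of the $l$th problem satisfies $(x,v(x))\in B_l$. The balls $B_l$ are disjoint, and $g^l=g$ near every point outside $B_l$.

Run a deterministic algorithm with at most $N$ evaluations on the objective $g$, and let $x$ be its output. The evaluation points and the point $(x,v(x))$ lie in at most $N+1$ of the balls. For every other $l$, the algorithm behaves in the same way on $g^l$, and fails.

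Thus, for a uniformly random $l$, the probability of success is at most $(N+1)/T$. By averaging, this also holds for randomized algorithms. Since $\nu\asymp\mu+\varepsilon^\theta$, the theorem follows from (4.1). □

Theorems 3.1, 3.2 and 4.2 give the following exact exponents.

**Corollary 4.3.** *Let $k\ge3$.*

(i) *If $1\le p\le n$, then*
$$\lim_{\mu\to0+}\ \limsup_{\varepsilon\to0+}\ \frac{\log\big(\varepsilon^{n/k}N(\varepsilon,\mu)\big)}{\log(1/\mu)}=\frac pk,$$
*and the same holds with $\liminf$ in place of $\limsup$.*

(ii) *If $p=1$, then*
$$\lim_{\varepsilon\to0+}\frac{\log N(\varepsilon,0)}{\log(1/\varepsilon)}=\frac{n+1}k-\frac2{k^2}.$$

*Remark 4.4.* (i) For $\mu=0$ and any fixed $n,p$, the exponent in Theorem 4.2 is
$$\frac nk+\theta\alpha=\frac12\sum_{i=1}^n(1-\theta^{p_i+1})=\frac{n+p}k-O(k^{-2}).$$
So, for very smooth data, concavity in the uncertainty saves almost nothing in the exponent, even when there is only one decision variable.

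(ii) For $\mu=0$ and $2\le p\le n$, our results place the exponent between $(n+p)/k-2p/k^2$ and $(n+p)/k$. We expect the lower value to be correct, but we have not proved this. For $p>n$ we do not claim that $\alpha$ is optimal.
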